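\documentclass[11pt,reqno]{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.9cm]{geometry}

\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Log-Optimality in L\'evy-Ornstein-Uhlenbeck Markets]{A Short Proof of Log-Optimality under Interval Constraints in L\'evy-Ornstein-Uhlenbeck Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

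\begin{abstract}
We revisit the theorem of Piccirilli and Vargiolu on a logarithmic investor in an intraday electricity market. The price is an Ornstein-Uhlenbeck process driven by a non-degenerate, square integrable additive noise, and the position per unit of wealth is confined to a compact interval that keeps the wealth positive. The theorem identifies the optimal strategy and expresses the value function through a linear integro-differential equation. We prove it, together with the solvability of the equation, from one elementary inequality and three applications of It\^o's formula. No verification theorem, envelope theorem or parabolic regularity theory is used. The two existence results of the original paper are obtained by a single argument, which also allows a Brownian component together with jumps of infinite activity.
\end{abstract}

\maketitle

\section{Introduction}

On intraday markets electricity is traded continuously until shortly before delivery. The prices revert to a mean, show spikes and may become negative, so that additive mean-reverting processes are a natural modelling choice. Optimal trading with Gaussian prices of this kind is studied in \cite{EGV}, while \cite{BST} is a recent treatment of a renewable producer facing a mean-reverting price with jumps.

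In this work we return to the problem solved by Piccirilli and Vargiolu \cite{PV}. There the price is an Ornstein-Uhlenbeck (OU) process driven by a square integrable additive process, the utility is logarithmic, and the position per unit of wealth ranges over a compact interval $\Pi$. Their main result \cite[Theorem 3.13 and Corollary 3.14]{PV} says that it is optimal to maximize the local growth rate over $\Pi$, and that the value function is $\log x+g(t,s)$, where $g$ solves a linear partial integro-differential equation (PIDE). The proof goes through a verification theorem for the Hamilton-Jacobi-Bellman (HJB) equation. It requires an analysis of an implicitly defined maximizer, Danskin's theorem \cite{Danskin}, and two separate constructions of a regular solution. The first, for pure-jump noise, adapts \cite{BKR} and uses four auxiliary lemmas. The second, for finitely many jumps and a non-degenerate Brownian part, invokes a theorem of \cite{Pham} which rests on parabolic regularity theory.

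Part of this can be shortened by known means. A logarithmic investor is myopic: the expected utility is the expected integral of a growth rate, which can be maximized pointwise. This is classical; see \cite{Aase} for jump-diffusions and \cite[Section 11]{CK} for constrained diffusion models. General semimartingales are covered by \cite{GK00,GK03,KK}, and \cite{CR} is a recent study of local maximizers. We use the same idea in Proposition \ref{utility} and claim no novelty for it. It gives no information on the PIDE, however, and the regularity of the maximizer and the solvability of the PIDE take up most of the proof in \cite{PV}.

Our simplification concerns these two points. First, we write the growth rate as the integral of its derivative and replace the integrand by its positive part. This one inequality gives the maximizer and the maximum as explicit integrals, from which their regularity can be read off. The maximum appears as an affine function plus a continuum of put payoffs, an instance of the spanning formula of \cite{CM}. Second, we fix the final time and the initial price, and regard the price as a function of the \emph{initial time}. Read backwards, this is a process with independent increments, and It\^o's formula for it is the PIDE in integrated form. Neither the Markov property nor difference quotients in time are needed, and the activity of the jumps plays no role.

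Stochastic calculus in the initial time is known from the theory of diffusions \cite{KR,Kunita}. For OU processes with jumps, the closest result we know is \cite[Theorem 3.1]{PT}, which proves the integrated backward equation for constant coefficients and data in $C_b^2$ by a double approximation with trigonometric polynomials. Here the coefficients depend on time, and the forcing term is in general neither bounded nor $C^2$. Its second derivative jumps at only two points, though, and the price almost surely avoids them whenever that derivative enters the equation. From the literature we use only textbook stochastic calculus, as in \cite{Applebaum}: It\^o's formula, the stochastic exponential and the basic properties of stochastic integrals.

Section 2 describes the market and the control problem. In Section 3 we compute the optimal strategy, study the PIDE and deduce the main theorem. The calculation in the initial time is carried out in Appendix A.

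\section{The Portfolio Problem}

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $\nu(dy)\,du$, both relative to the filtration, where $\nu$ is a L\'evy measure. We write $\overline N$ for the compensated measure and set
$$
dL(u)=b(u)\,du+\sigma(u)\,dW(u)+\psi(u)\int_\bR y\,\overline N(dy,du),\qquad u\in(0,T].
$$
The next two assumptions are in force throughout.

\begin{assumption}\label{noise}
The functions $b,\sigma,\psi:[0,T]\to\bR$ are continuous, $0\le\psi\le\psi_2$ for a constant $\psi_2$, and
$$
\sigma_\nu^2:=\int_\bR y^2\,\nu(dy)<\infty,\qquad \sigma(t)^2+\psi(t)^2\sigma_\nu^2>0\quad\text{for all }t\in[0,T].
$$
\end{assumption}

\begin{assumption}\label{constraint}
The measure $\nu$ is supported in a closed, possibly unbounded, interval $I$. The set $\Pi=[\bar\pi_1,\bar\pi_2]$ is a compact interval containing $0$, and $1+q\psi_2y>0$ for all $q\in\Pi$, $y\in I$.
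\end{assumption}

This is the setting of \cite{PV}, except that the coefficients need not be differentiable (see also Remark \ref{degenerate}). The two affine functions $y\mapsto1+\bar\pi_i\psi_2y$ are positive on $I$, so they attain their infima there. Hence there is $\delta\in(0,1]$ such that
\begin{equation}\label{delta}
1+q\psi(t)y\ge\delta,\qquad q\in\Pi,\ t\in[0,T],\ y\in I.
\end{equation}

Given $\lambda>0$, the price $S=S^{t,s}$ solves $dS(u)=-\lambda S(u)\,du+dL(u)$ with $S(t)=s$, that is,
\begin{equation}\label{price}
S^{t,s}(u)=e^{-\lambda(u-t)}s+\int_t^u e^{-\lambda(u-r)}\,dL(r).
\end{equation}
By Doob's inequality, $\sup_{t\le u\le T}|S(u)|$ is square integrable.

\begin{definition}[Admissible controls and value function]\label{admissible}
A strategy on $[t,T]$ is admissible if it has the form $\pi(u)=\bar\pi(u)X(u-)$, where $\bar\pi$ is predictable and $\Pi$-valued, $\bar\pi(T)=0$, and the wealth $X$ solves
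$$
dX(u)=X(u-)\,\bar\pi(u)\,dS^{t,s}(u),\qquad X(t)=x>0.
$$
We put $J(t,s,x;\pi)=\bE[\log X(T)]$, and $V(t,s,x)$ is the supremum of $J$ over admissible $\pi$.
\end{definition}

For every such $\bar\pi$ the wealth equation has a unique solution, a stochastic exponential. Both $X$ and its left limits are positive, because $1+\bar\pi\,\Delta S\ge\delta$.

\begin{remark}[The constraint]
These are the strategies of \cite[Definition 3.2 and Remark 3.4]{PV}. The value function is defined in \cite{PV} before $\Pi$ is introduced, but the main theorem there has to be read with the constraint, since its formula for $V$ depends on $\Pi$. For example, if $\nu=0$ and $\sigma\equiv1$, the function $G$ in \eqref{G} below is zero for $\Pi=\{0\}$ and is positive on $[0,T)\times\bR$ for $\Pi=[0,1]$.
\end{remark}

The growth rate of a position $p\in\Pi$ is
$$
f(p;t,s)=(b(t)-\lambda s)p-\frac12\sigma(t)^2p^2+\int_\bR\bigl[\log(1+p\psi(t)y)-p\psi(t)y\bigr]\,\nu(dy).
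$$
By \eqref{delta}, the integrand is bounded in absolute value by $Cy^2$. Here and below, $C$ denotes a constant that may change from line to line. We define
\begin{equation}\label{G}
f^*(t,s)=\max_{p\in\Pi}f(p;t,s),\qquad G(t,s)=\bE\left[\int_t^Tf^*(u,S^{t,s}(u))\,du\right].
\end{equation}
Since $|f(p;t,s)|\le C(1+|s|)$, the function $G$ is finite and grows at most linearly in $s$. The reduced HJB equation of \cite{PV} is
\begin{equation}\label{pide}
g_t+\cL g=-f^*\quad\text{on }[0,T)\times\bR,\qquad g(T,\cdot)=0,
\end{equation}
where
\begin{align*}
\cL g(t,s)={}&(b(t)-\lambda s)g_s(t,s)+\frac12\sigma(t)^2g_{ss}(t,s)\\
&+\int_\bR\bigl[g(t,s+\psi(t)y)-g(t,s)-g_s(t,s)\psi(t)y\bigr]\,\nu(dy).
\end{align*}
At times when $\sigma(t)=0$ the second-order term is absent, and $\cL g$ makes sense without $g_{ss}$.

\begin{definition}[Classical solution]
A classical solution is a function $g\in C^{1,2}([0,T)\times\bR)\cap C([0,T]\times\bR)$ for which the integral in $\cL g$ converges absolutely and \eqref{pide} holds.
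\end{definition}

The two integrability hypotheses of \cite[Theorem 3.13]{PV} amount to requiring, for all $(t,s)$ and with $S=S^{t,s}$, that
\begin{equation}\label{int}
\bE\int_t^T\Bigl(\sigma(u)^2g_s(u,S(u))^2+\int_\bR\bigl[g(u,S(u-)+\psi(u)y)-g(u,S(u-))\bigr]^2\nu(dy)\Bigr)du<\infty.
\end{equation}

\section{Optimal Control and Value Function}

\subsection{The optimal strategy}
We start with the static problem. As in \cite[Remark 3.7]{PV}, consider the price at which the position $q\in\Pi$ satisfies the first-order condition:
$$
k(t,q)=\frac1\lambda\left(b(t)-\sigma(t)^2q-\int_\bR\frac{q\psi(t)^2y^2}{1+q\psi(t)y}\,\nu(dy)\right).
$$
We call $s_1(t)=k(t,\bar\pi_2)$ and $s_2(t)=k(t,\bar\pi_1)$ the \emph{thresholds}.

\begin{prop}[Static problem]\label{static}
The function $f(\cdot\,;t,s)$ has a unique maximizer $\bar\pi^*(t,s)$ on $\Pi$, and
\begin{equation}\label{explicit}
\bar\pi^*(t,s)=\bar\pi_1+\int_\Pi\mathbf 1_{\{k(t,q)>s\}}\,dq,\qquad
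f^*(t,s)=f(\bar\pi_1;t,s)+\lambda\int_\Pi(k(t,q)-s)^+\,dq.
\end{equation}
Both functions are continuous. The derivative $f^*_s=-\lambda\bar\pi^*$ is bounded and Lipschitz in $s$, uniformly in $t$, and $f^*(t,\cdot)$ is $C^2$ away from the two thresholds.
\end{prop}

\begin{proof}
By \eqref{delta} we may differentiate under the integral sign:
$$
\partial_pf(p;t,s)=\lambda(k(t,p)-s),\qquad
\lambda k_q(t,q)=-\sigma(t)^2-\int_\bR\frac{\psi(t)^2y^2}{(1+q\psi(t)y)^2}\,\nu(dy)<0.
$$
Both $k$ and $k_q$ are continuous on the compact set $[0,T]\times\Pi$, so $k_q\le-c$ for some $c>0$. Now
$$
f(p;t,s)-f(\bar\pi_1;t,s)=\lambda\int_{\bar\pi_1}^p(k(t,q)-s)\,dq\le\lambda\int_\Pi(k(t,q)-s)^+\,dq.
$$
As $k(t,\cdot)$ is strictly decreasing, equality holds exactly when $p-\bar\pi_1$ is the length of the interval $\{q\in\Pi:k(t,q)>s\}$. This proves \eqref{explicit}. Since $k(t,q)=s$ for at most one $q$, dominated convergence in \eqref{explicit} gives continuity and $f_s^*=-\lambda\bar\pi^*$. Finally, $\bar\pi^*(t,\cdot)$ is the inverse of $k(t,\cdot)$ between the thresholds and is constant on either side. It is therefore $1/c$-Lipschitz, and $C^1$ away from the thresholds.
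\end{proof}

We set $f^*_{ss}=0$ at the thresholds. Thus $f^*_{ss}$ is the bounded Borel function equal to $-\lambda/k_q(t,\bar\pi^*(t,s))$ for $s_1(t)<s<s_2(t)$ and to zero elsewhere.

The link with the dynamic problem is the classical identity mentioned in the Introduction.

\begin{prop}[Expected utility]\label{utility}
For every admissible strategy $\pi(u)=\bar\pi(u)X(u-)$,
$$
J(t,s,x;\pi)=\log x+\bE\left[\int_t^Tf(\bar\pi(u);u,S^{t,s}(u))\,du\right].
$$
\end{prop}

\begin{proof}
It\^o's formula gives
$$
\log X(T)=\log x+\int_t^T\bar\pi\,dS-\frac12\int_t^T\sigma^2\bar\pi^2\,du+\int_t^T\!\!\int_\bR\bigl[\log(1+\bar\pi\psi y)-\bar\pi\psi y\bigr]N(dy,du).
$$
Since $\bar\pi$ is bounded, $\int\bar\pi\,dS$ differs from $\int\bar\pi(b-\lambda S)\,du$ by a square integrable martingale. The last integrand is predictable and bounded in absolute value by $Cy^2$, so under the expectation $N(dy,du)$ may be replaced by $\nu(dy)\,du$.
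\end{proof}

\subsection{Representation and existence of regular solutions}
We show that $G$ is the only possible solution of \eqref{pide} satisfying \eqref{int}, and then that it is a solution. The first statement is the usual Feynman-Kac argument.

\begin{prop}[Representation]\label{FK}
A classical solution $g$ that satisfies \eqref{int} is equal to $G$.
\end{prop}

\begin{proof}
Let $S=S^{t,s}$ and $t\le r<T$. It\^o's formula for $g(r,S(r))$ contains the integral against $N$ of
$$
R(u,y)=g(u,S(u-)+\psi(u)y)-g(u,S(u-))-g_s(u,S(u-))\psi(u)y.
$$
We may compensate it, since $\int_t^r\int_\bR|R|\,\nu(dy)\,du<\infty$ a.s. Indeed, the paths of $S$ are bounded, so Taylor's formula gives $|R|\le C(\omega)y^2$ for $|y|\le1$. On $\{|y|>1\}$, which has finite $\nu$-measure, $R$ is a.s. square integrable by \eqref{int} and $\sigma_\nu^2<\infty$. Using \eqref{pide}, we obtain
\begin{align*}
M(r)&:=g(r,S(r))+\int_t^rf^*(u,S(u))\,du\\
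&=g(t,s)+\int_t^r\sigma(u)g_s(u,S(u))\,dW(u)\\
&\qquad+\int_t^r\!\!\int_\bR\bigl[g(u,S(u-)+\psi(u)y)-g(u,S(u-))\bigr]\,\overline N(dy,du).
\end{align*}
By \eqref{int}, $M$ is an $L^2$-bounded martingale on $[t,T)$. As $r\uparrow T$ we have $g(r,S(r))\to g(T,S(T-))=0$. Hence $g(t,s)=\bE[M(T-)]=G(t,s)$.
\end{proof}

For existence we use two facts that are visible in \eqref{price}. Fix $t<u$ and $s\in\bR$.
\begin{enumerate}
\item[(a)] Almost surely, $(t',s')\mapsto S^{t',s'}(u)$ is continuous at $(t,s)$, because $L$ almost surely does not jump at $t$.
\item[(b)] If $\sigma(t)\neq0$, the law of $S^{t,s}(u)$ has no atoms, because its Brownian part is a non-degenerate Gaussian variable independent of its jump part.
\end{enumerate}

\begin{prop}[Existence]\label{existence}
The function $G$ belongs to $C^1([0,T]\times\bR)$, and $G_s$ is bounded and Lipschitz in $s$, uniformly in $t$. The derivative $G_{ss}$ exists and is continuous on $\{(t,s):\sigma(t)\ne0\}$. The integral in $\cL G$ converges absolutely, and $G$ satisfies \eqref{pide} and \eqref{int}.
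\end{prop}

\begin{proof}
For $t\le u$ put $\Phi^u(t,s)=f^*(u,S^{t,s}(u))$, so that $G(t,s)=\int_t^T\bE[\Phi^u(t,s)]\,du$. Abbreviate $\phi=f^*(u,\cdot)$, $Z=S^{t,s}(u)$ and $\beta=e^{-\lambda(u-t)}\le1$. Since $Z$ is affine in $s$ with slope $\beta$, we have $\Phi^u_s=\beta\phi'(Z)$. If $\sigma(t)\ne0$, then by (b) also $\Phi^u_{ss}=\beta^2\phi''(Z)$ a.s. So for every $(t,s)$ with $t<u$, almost surely,
\begin{equation}\label{LPhi}
\begin{split}
\cL\Phi^u(t,s)={}&(b(t)-\lambda s)\beta\phi'(Z)+\frac12\sigma(t)^2\beta^2\phi''(Z)\\
&+\int_\bR\bigl[\phi(Z+\beta\psi(t)y)-\phi(Z)-\phi'(Z)\beta\psi(t)y\bigr]\,\nu(dy).
\end{split}
\end{equation}
By Proposition \ref{static}, $\Phi^u$ and $\Phi^u_s$ are $C$-Lipschitz in $s$. In particular the last integrand is bounded in absolute value by $Cy^2$, and $|\cL\Phi^u(t,s)|\le C(1+|s|)$. Dominated convergence and Fubini's theorem give
\begin{equation}\label{DG}
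DG(t,s)=\int_t^T\bE[D\Phi^u(t,s)]\,du,\qquad D\in\{\partial_s,\ \partial_{ss},\ \cL\},
\end{equation}
where $D=\partial_{ss}$ is considered only if $\sigma(t)\neq0$. Hence $G_s$ is bounded and uniformly Lipschitz in $s$, which implies \eqref{int} and the absolute convergence of the integral in $\cL G$.

The three functions in \eqref{DG} are continuous, again by dominated convergence, because for each $u>t$ the function $D\Phi^u$ is a.s. continuous at $(t,s)$. This follows from (a) for all terms except those containing $\phi''(Z)$. If $\sigma(t)\ne0$, then by (b) $Z$ is a.s. a continuity point of $\phi''$. If $\sigma(t)=0$, then the bounded factor $\phi''(Z)$ in \eqref{LPhi} is multiplied by a continuous function vanishing at $t$.

Finally, Lemma \ref{backward} states that
$$
\bE[\Phi^u(t,s)]=f^*(u,s)+\int_t^u\bE[\cL\Phi^u(v,s)]\,dv.
$$
Integrate over $u\in[t,T]$, exchange the two time integrals and use \eqref{DG}:
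$$
G(t,s)=\int_t^T\bigl(f^*(v,s)+\cL G(v,s)\bigr)\,dv.
$$
The integrand is jointly continuous, so $G_t$ exists, is continuous, and \eqref{pide} holds.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{noise} and \ref{constraint} hold, and let $V$ be the value function of Definition \ref{admissible}. Then $\pi^*(t,s,x)=\bar\pi^*(t,s)\,x$, with $\bar\pi^*$ given by \eqref{explicit}, is an optimal Markov policy. That is, the strategy
$$
\pi^*(u)=\bar\pi^*(u,S(u-))\,X(u-)\,\mathbf 1_{\{u<T\}}
$$
is admissible and, for all $t\in[0,T)$, $s\in\bR$ and $x>0$,
$$
J(t,s,x;\pi^*)=V(t,s,x)=\log x+G(t,s).
$$
Moreover, $V(t,s,x)=\log x+g(t,s)$ for every classical solution $g$ of \eqref{pide} that satisfies \eqref{int}.
\end{theorem}

\begin{proof}
With $S(t-):=s$, the process $\bar\pi^*(u,S(u-))\mathbf 1_{\{u<T\}}$ is predictable and $\Pi$-valued, so $\pi^*$ is admissible. Since $f\le f^*$, Proposition \ref{utility} gives $J(t,s,x;\pi)\le\log x+G(t,s)$ for every admissible $\pi$. Equality holds for $\pi^*$, because $S(u-)=S(u)$ for all but countably many $u$. The last assertion follows from Proposition \ref{FK}.
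\end{proof}

This is \cite[Theorem 3.13 and Corollary 3.14]{PV}, without the alternative imposed in the latter that either $\sigma\equiv0$, or $\sigma>0$ and $\nu$ is finite. Its proof does not depend on Proposition \ref{existence}, whose role is to recover the existence results \cite[Propositions 3.11 and 3.12]{PV}.

\begin{corollary}\label{cases}
Let Assumptions \ref{noise} and \ref{constraint} hold.
\begin{enumerate}
\item If $\sigma\equiv0$, then $G=V-\log x$ is a $C^1$ solution of the first-order equation \eqref{pide} and satisfies \eqref{int}.
\item If $\sigma$ never vanishes, then $G=V-\log x$ is the unique classical solution of \eqref{pide} satisfying \eqref{int}, whether or not $\nu$ is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem \ref{main} with Proposition \ref{existence}.
\end{proof}

\begin{remark}[Uniqueness class]
In Proposition \ref{FK} and Corollary \ref{cases}(2), condition \eqref{int} may be replaced by $|g(t,s)|\le K(1+s^2)$. In that case $|R(u,y)|\le C(\omega)y^2$ for all $y$ and $u\le r$, and $M$ is a local martingale dominated by the integrable variable $C(1+\sup_uS(u)^2)$, so the same proof applies. This gives \cite[Theorem 3.10]{PV} without its moment condition of order $2+\varepsilon$. Some restriction on $g$ is needed for uniqueness, here as in \cite[Proposition 3.12]{PV}. For $b=0$, $\sigma=1$ and $\nu=0$, the substitution $g(t,s)=h(\int_t^Te^{2\lambda v}dv,\,e^{\lambda t}s)$ turns $g_t+\cL g=0$ into the heat equation, to which Tychonoff's example applies.
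\end{remark}

\begin{remark}[Non-degeneracy]\label{degenerate}
The non-degeneracy condition in \cite{PV} is $\sigma^2+\psi^2>0$, which is equivalent to ours when $\nu\ne0$. If $\nu=0$ and $\sigma(t)=0$, then $f(\cdot\,;t,b(t)/\lambda)\equiv0$, so the unique maximizer used in \cite{PV} does not exist unless $\Pi=\{0\}$. Theorem \ref{main} holds even in this case. Its proof only needs \eqref{explicit} to define a Borel maximizer, and for this it suffices that $k(t,\cdot)$ be non-increasing.
\end{remark}

\appendix

\section{}

Here we prove the identity used in Proposition \ref{existence}. Fix $u\in[0,T]$ and $s\in\bR$. For $v\le u$, with $\beta_v=e^{-\lambda(u-v)}$, write
\begin{align*}
\Lambda_\phi(v,z)={}&(b(v)-\lambda s)\beta_v\phi'(z)+\frac12\sigma(v)^2\beta_v^2\phi''(z)\\
&+\int_\bR\bigl[\phi(z+\beta_v\psi(v)y)-\phi(z)-\phi'(z)\beta_v\psi(v)y\bigr]\,\nu(dy).
\end{align*}
For $\phi=f^*(u,\cdot)$, formula \eqref{LPhi} says that $\cL\Phi^u(v,s)=\Lambda_\phi(v,S^{v,s}(u))$.

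\begin{lemma}[It\^o's formula in the initial time]\label{backward}
Let $\phi\in C^1(\bR)$ have a bounded Lipschitz derivative and be $C^2$ outside a finite set, on which we put $\phi''=0$. Then, for $0\le t\le u$,
\begin{equation}\label{back}
\bE[\phi(S^{t,s}(u))]=\phi(s)+\int_t^u\bE\bigl[\Lambda_\phi(v,S^{v,s}(u))\bigr]\,dv.
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{price} can be rewritten as
$$
S^{v,s}(u)=s+\int_v^ue^{-\lambda(u-r)}\bigl(dL(r)-\lambda s\,dr\bigr).
$$
The integrands are deterministic, and the reflection $r\mapsto u-r$ preserves the joint law of the noises $dW$ and $N$ on $[0,u]$. Hence $S^{v,s}(u)$ has the same law as $Y(u-v)$, where
$$
Y(\tau)=s+\int_0^\tau e^{-\lambda r}\Bigl((b(u-r)-\lambda s)\,dr+\sigma(u-r)\,dW(r)+\psi(u-r)\int_\bR y\,\overline N(dy,dr)\Bigr).
$$
If $\phi\in C^2(\bR)$, apply It\^o's formula to $\phi(Y)$. The stochastic integrals have mean zero because $\phi'$ is bounded, so
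$$
\bE[\phi(Y(u-t))]=\phi(s)+\int_0^{u-t}\bE\bigl[\Lambda_\phi(u-r,Y(r))\bigr]\,dr.
$$
With $v=u-r$ this is \eqref{back}.

In general, apply \eqref{back} to standard mollifications $\phi_n$ of $\phi$. Their first two derivatives are bounded uniformly in $n$, and therefore so is $\Lambda_{\phi_n}$. Also, $\phi_n\to\phi$ and $\phi_n'\to\phi'$ uniformly, and $\phi_n''\to\phi''$ outside the finite set. For each $v<u$, either $\sigma(v)=0$ or, by (b), $S^{v,s}(u)$ a.s. avoids that set. In both cases $\Lambda_{\phi_n}(v,S^{v,s}(u))\to\Lambda_\phi(v,S^{v,s}(u))$ a.s., and bounded convergence gives \eqref{back} for $\phi$.
\end{proof}

\end{document}
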